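\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
\large\textbf{Minimax Prediction for Gaussian Longitudinal Functional Data:\\ The Price of Too Few Visits}\\[1em]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how much data is needed to predict a subject's curve at a future visit from the curves at $m$ earlier visits. The curves are centered Gaussian, have smoothness $\beta$ in visit time, and are recorded on $R$ grid points with a smooth error and white noise. Each of $n$ training subjects has a bounded number of visits, at least two, drawn from a known design that keeps visits a fixed minimum distance apart. Let $N_j$ count the subjects with at least $j$ visits, and put $N=\min\{N_{m+1}+n/R,\,N_m+n/R^2\}$. Suppose that the marginal covariance has rank at most $K$, for a fixed $K\ge2$, and that the curves are at least as smooth along the grid as in time. We prove that the best predictor can be learned uniformly if and only if $N/R^{1/(2\beta)}\to\infty$. No separability, eigenvalue gap or finite rank in time is assumed. Thus training subjects with $m$ visits must be $R$ times as numerous as subjects with $m+1$ visits, and subjects with fewer visits $R^2$ times as numerous. For the finitely truncated model with a known basis and at least $2m$ temporal components allowed per score, we also find the minimax rate up to constants. The main tool is an approximation theorem: at a bounded number of random visits, every $K$-variate Gaussian process observed with noise is close in relative error to a random effects model whose size depends on neither the smoothness nor the noise level.
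\end{abstract}

\section{Introduction}\label{sec:intro}

In a longitudinal functional study, each subject contributes a whole curve at each of a few visits. A standard example is diffusion tensor imaging (DTI) of multiple sclerosis patients. In the study analyzed by \citet{park}, a profile is recorded at $93$ locations along a brain tract, and the median patient is seen twice. A central goal is to predict the profile at a patient's next visit.

Several models have been developed for such data. \citet{greven} use functional random intercepts and slopes, and \citet{chenmuller} use eigenfunctions that change with visit time. \citet{park} expand all curves in one time-invariant basis, the eigenbasis of a marginal covariance, and predict each score process separately. Marginal expansions and the related separability conditions are studied further by \citet{chen17}, \citet{lynch} and \citet{zapata}. Park and Staicu establish consistency of their model components for fully observed curves without white noise, and they conjecture that their predicted curves converge. The conjectured limit is the best predictor when the observed score processes are mutually uncorrelated, but not in general. This work leaves open how well the best predictor can be learned, and what study design is needed to learn it.

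The theory for scalar responses suggests an answer. The best predictor is determined by the covariance, which can be estimated from pairs of visits \citep{yao}. Optimal rates are known for covariance functions and eigenfunctions \citep{hall,caiyuan,gupta,yanb} and for functional linear regression \citep{yana}. Convergence rates for predictive distributions are given by \citet{gajardo}. In these results, as long as the number of visits is bounded, two visits per subject give the same rate as any larger number.

In this paper we show that this conclusion fails for densely recorded curves. We consider the model of \citet{park} with mean zero and Gaussian components,
\begin{equation}\label{eq:model}
Y_{ij}(s)=X_i(s,T_{ij})+\epsilon_{1,ij}(s)+\epsilon_{2,ij}(s),\qquad s\in\{1/R,2/R,\dots,1\}.
\end{equation}
Here $X_i$ has smoothness $\beta$ in time, $\epsilon_{1,ij}$ is a smooth visit-specific error, and $\epsilon_{2,ij}$ is white noise. A new subject has been seen $m$ times. Of the $n$ training subjects, all have at least two visits and $N_j$ have at least $j$. The difficulty of the problem is governed by
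\begin{equation}\label{eq:N}
N=\min\Big\{N_{m+1}+\frac nR,\ N_m+\frac n{R^2}\Big\},\qquad \Lambda=\frac{N}{R^{1/(2\beta)}},\qquad \gamma=\frac{2\beta}{2\beta+1}.
\end{equation}

Our sharp results assume that the number of visits is bounded, and that the visit times follow a known design with a fixed positive minimum spacing. Consider all processes that have smoothness at least $\beta$ in $s$ and a marginal covariance of rank at most $K$, where $K\ge2$ is fixed. Theorem~\ref{th:threshold} shows that the minimax excess prediction risk over this class tends to zero \emph{if and only if} $\Lambda\to\infty$. The basis is unknown, and the score processes may be arbitrarily cross-correlated and of infinite rank. If the basis is known and each score process has rank at most $L$, with $L\ge2m$ fixed, Theorem~\ref{th:rate} gives the minimax rate $\min(1,\Lambda^{-\gamma})$. When all training subjects have the same number of visits, the two results read as follows.

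\begin{center}
\begin{tabular}{lll}
\toprule
Visits per training subject & Uniform consistency & Rate, truncated model\\
\midrule
more than $m$ & $n\gg R^{1/(2\beta)}$ & $\min(1,R^{1-\gamma}n^{-\gamma})$\\
exactly $m$ & $n\gg R^{1+1/(2\beta)}$ & $\min(1,R\,n^{-\gamma})$\\
fewer than $m$ & $n\gg R^{2+1/(2\beta)}$ & $\min(1,R^{1+\gamma}n^{-\gamma})$\\
\bottomrule
\end{tabular}
\end{center}

The three regimes have a simple origin. Averaging over the grid reduces the white noise in each score to variance $1/R$. The best predictor can therefore exploit a contrast of the $m$ past curves whose variance is of order $1/R$. A training subject with $m+1$ visits reveals this contrast together with its target. A subject with $m$ visits reveals the contrast alone. For a subject with fewer visits, the contrast cannot be formed at all.

The upper bounds rest on a parsimony property of sparse designs (Theorem~\ref{th:structure}). At $m+1$ random visits, any $K$-variate Gaussian process observed with noise is close, in relative error, to a model with boundedly many random effects and independent errors. Approximations of this form are widely used in computation \citep{snelson,finley}. Guarantees for low rank approximation, such as those of \citet{daskalakis}, depend on the noise variance. Ours does not, which is what gives the correct power of $R$. The proof combines a leverage argument in the style of \citet{cohen} with a spectral truncation in the spirit of \citet{frieze}.

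Several other ideas are borrowed. Estimating a quadratic criterion from pairs of coordinates is the basis of learning from partially observed attributes \citep{cesa,hazan}; see also \citet{cao}. In noiseless matrix completion, a column constrains a subspace of dimension $r$ only if more than $r$ of its entries are seen \citep{pimentel}. Our lower bounds use this effect through a polynomial mask, as in the secret sharing scheme of \citet{shamir}. We select a model by pairwise tests \citep{birge} based on medians of means \citep{lugosi}.

Section~\ref{sec:model} specifies the model and the loss. Section~\ref{sec:est} constructs the predictor, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Modeling longitudinal functional data}\label{sec:model}

Let $R\ge2$. We regard a curve as a vector with norm $\|u\|^2=R^{-1}\sum_{r=1}^Ru(r/R)^2$ and write $X(t)$ for $X(\cdot,t)$. In (\ref{eq:model}), the $X_i$, the $\epsilon_{1,ij}$ and the $\epsilon_{2,ij}(s)$ form three independent iid families of centered Gaussian elements. The white noise has variance one, so its covariance operator is $\delta I$ with $\delta=1/R$. Put $W(t)=X(t)+\epsilon_1$. The marginal covariance is $\Xi=\int_0^1\cov\{W(t)\}\,dt$. Only its rank will matter, so weighting by a positive sampling density would change nothing. The unknown parameter is the law $P$ of $(X,\epsilon_1)$.

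Fix integers $m\ge1$ and $\bar m\ge m+1$. Training subject $i$ has $m_i$ visits, where $2\le m_i\le\bar m$ and $m_i$ is nonrandom. Fix a minimum spacing $\Delta\in[0,1/(10\bar m)]$ and let
\[
\cT_k=\{\bt\in[0,1]^k:\ |t_j-t_l|\ge\Delta\text{ for }j\ne l\}.
\]
The times of a subject with $k$ visits are listed in random order and are independent of everything else. They have a known symmetric density that lies in $[1/G,G]$ on $\cT_k$ and vanishes elsewhere. The density of the first $k'$ listed times then lies in $[(4/5)^{\bar m}/G,\,G]$ on $\cT_{k'}$. Designs with independent visit times have $\Delta=0$.

A new subject has $m+1$ visit times drawn from this design. The latest is $T_0$, and curves $Y_1,\dots,Y_m$ are observed at the other times $T_1,\dots,T_m$. The best predictor of the future curve is
\[
f_P=\E\{X(T_0)\mid T_0,\dots,T_m,\ Y_1,\dots,Y_m\}.
\]
A predictor $\widehat f$ is a function of the same arguments and of the training data, and may be randomized. Its mean squared error exceeds that of $f_P$ by $\E\|\widehat f-f_P\|^2$. For a class $\cP$ of laws we study
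\[
\cE(\cP)=\inf_{\widehat f}\ \sup_{P\in\cP}\ \E\|\widehat f-f_P\|^2 .
\]

Let $\Pi$ be the projection onto the span of orthonormal curves $\phi_1,\dots,\phi_K$. The scores of $Y_j$ in this basis form the vector
\begin{equation}\label{eq:scores}
y_j=\xi(t_j)+e_j\in\mathbb R^K,\qquad e_j\sim N(0,\Gamma_e),\qquad \Gamma_e=\Gamma+\delta I,
\end{equation}
where $\xi$ holds the scores of $X$ and $\Gamma$ is the covariance of the scores of $\epsilon_1$. For $\bt=(t_0,\dots,t_m)$, let $\Omega(\bt)$ be the covariance of $(y_0,\dots,y_m)$. Stack $y_1,\dots,y_m$ into $\by$. Two blocks of $\Omega$ matter for prediction: $V=\cov(\by)$ and $F=\cov(y_0,\by)$. The best predictor of $\xi(t_0)$ from $\by$ is $A\by$, with $A=FV^{-1}$.

A \emph{random effects model} is a pair $\theta=(\Psi,D)$ of measurable matrix functions, where $\Psi(t)$ is $K\times r$ and $D(t)$ is positive definite. It describes scores $\Psi(t_j)\zeta+D(t_j)^{1/2}z_j$, with $\zeta,z_0,\dots,z_m$ independent standard normal vectors. Its covariance $\Omega_\theta(\bt)$ has blocks $\Psi(t_j)\Psi(t_l)^\top+1\{j=l\}D(t_j)$, and $V_\theta,F_\theta$ are defined from it as above. We measure its accuracy by the relative error
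\[
\rho_\theta(\bt)=\big\|\Omega_\theta^{-1/2}\,\Omega\,\Omega_\theta^{-1/2}-I\big\|_{\op}.
\]
Relative error is needed because prediction inverts $V$, whose eigenvalues range from order $1/R$ to order one.

\section{Estimation of model components}\label{sec:est}

The predictor is built in four steps. It has two tuning parameters, an integer $p$ and an accuracy $\varepsilon\in(0,1]$, whose values are given in the proofs.

\subsection{Step 1: Time-invariant basis}

If the basis is known, we use it. Otherwise, let $\alpha$ be the smoothness in $s$. Let $\Pi_0$ project onto the piecewise polynomials of degree $\lceil\alpha\rceil-1$ on $p$ equal intervals. Without a bound on the rank of $\Xi$, we take $\Pi=\Pi_0$.

If the rank is at most $K$, we set aside $n_0=\lfloor n/(2\bar m)\rfloor$ subjects from the largest group that has a common number of visits. We form the pooled sample covariance of their curves $\Pi_0Y_{i1}$ and, as in \citet{park}, let $\Pi$ project onto its $K$ leading eigenfunctions. If $\Pi_0$ has rank at most $K$, we take $\Pi=\Pi_0$. The later steps use the remaining subjects, who retain at least half of every count $N_j$.

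\subsection{Step 2: Candidate models}

We fix a finite set $\Theta$ of random effects models that approximates every admissible score process with integrated squared relative error at most $\varepsilon$. This set does not depend on the data. Lemma~\ref{lem:net} in the Appendix constructs it and bounds its size.

\subsection{Step 3: Comparison of candidates}

Write $\cT=\cT_{m+1}$. For $\theta,\theta'\in\Theta$ and $\bt\in\cT$, put $S=V_\theta+V_{\theta'}$ and $z=S^{-1/2}\by$, and define
\begin{align*}
U_1&=S^{-1/2}(V_{\theta'}-V_\theta)S^{-1/2},& q_1&=z^\top U_1z-\tfrac12\tr U_1,\\
U_2&=(F_{\theta'}-F_\theta)S^{-1/2},& q_2&=y_0^\top U_2z-\tfrac12\big\langle U_2,(F_\theta+F_{\theta'})S^{-1/2}\big\rangle .
\end{align*}
Here $\langle\cdot,\cdot\rangle$ is the trace inner product. Let $\tau_k(\theta,\theta')=\int_\cT\E(q_k\mid\bt)\,d\bt$. Positive values favor $\theta'$ over $\theta$.

Suppose that a function $q$ involves only $\bt$ and the $y_j$ with $j$ in a set $\mathcal J$. Any subject with at least $|\mathcal J|$ visits gives an unbiased estimate of $\int_\cT\E(q\mid\bt)\,d\bt$, as follows. Place the first $|\mathcal J|$ listed visits in the positions $\mathcal J$, and draw the other times independently and uniformly from $[0,1]$. Evaluate $q\,1\{\bt\in\cT\}$ and divide by the density of the real times used. The second moment of this estimate is at most a constant times $\int_\cT\E(q^2\mid\bt)\,d\bt$.

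This device can be used in two ways. The \emph{direct} version applies it to $q_k$ as a whole, which requires $m$ visits for $q_1$ and $m+1$ for $q_2$. The \emph{paired} version expands $q_k$ into a centering term and terms $y_j^\top B_{jl}y_l$, and applies the device to each term. It requires only two visits. We use the direct version for $q_1$ if $N_m\ge n/R^2$, and for $q_2$ if $N_{m+1}\ge n/R$. Otherwise we use the paired version.

Let $J$ be the smallest odd integer that is at least $8\log(2|\Theta|/\varepsilon^2)$. Divide the eligible subjects into $J$ blocks of nearly equal size, and let $\widehat\tau_k(\theta,\theta')$ be the median of the block means. The same blocks and auxiliary times are used for all pairs, so that $\widehat\tau_k(\theta,\theta')=-\widehat\tau_k(\theta',\theta)$. Select
\[
\widehat\theta\in\arg\min_{\theta\in\Theta}\ \max_{\theta'\in\Theta,\ k=1,2}\ \widehat\tau_k(\theta,\theta').
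\]

\subsection{Step 4: Trajectory prediction}

Let $\widehat A=F_{\widehat\theta}V_{\widehat\theta}^{-1}$. We project $\widehat A\by$ onto the ball of radius $B=\{8\log(2/\varepsilon)\}^{1/2}$ and take $\widehat f$ to be the curve with these scores. For the truncated model, the proof of Theorem~\ref{th:rate} adds a rescaling of $\widehat A$ that removes a logarithmic factor.

\section{Theoretical properties}\label{sec:theory}

We begin with the approximation theorem. It requires no smoothness beyond continuity and no lower bound on the noise level.

\begin{thm}\label{th:structure}
In (\ref{eq:scores}), let $\xi$ be any centered, mean square continuous Gaussian process with values in $\mathbb R^K$, and let $\Gamma_e$ be any positive definite matrix. Let $T_0,\dots,T_m$ be iid from any distribution on $[0,1]$. For each $\varepsilon\in(0,1]$ there is a standard normal vector $\zeta$, jointly Gaussian with $\xi$ and of dimension at most $C_mK^4\varepsilon^{-3}$, such that the model $\theta=(\Psi,D)$ with
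\[
\Psi(t)=\E\{\xi(t)\zeta^\top\},\qquad D(t)=\cov\{\xi(t)-\Psi(t)\zeta\}+\Gamma_e
\]
satisfies $\sup_\bt\rho_\theta(\bt)\le m$ and $\E\rho_\theta^2(T_0,\dots,T_m)\le\varepsilon$. The constant $C_m$ depends only on $m$.
\end{thm}

Let $\beta>0$ and $b=\lceil\beta\rceil-1$. Call a map from $[0,1]$ to a Hilbert space \emph{$\beta$-smooth} if its derivatives of orders $0,\dots,b$ have norm at most one, and the last of them is H\"older continuous with exponent $\beta-b$ and constant one. In addition to the standing assumptions of Section~\ref{sec:model}, we use the following conditions.

\begin{enumerate}[label=(A\arabic*)]
\item\label{a:time} The map $t\mapsto X(t)$ is $\beta$-smooth for the norm $(\E\|\cdot\|^2)^{1/2}$, and $\E\|\epsilon_1\|^2\le1$.
\item\label{a:grid} For each $t$, the map $s\mapsto W(s,t)$ is the restriction to the grid of a map that is $\alpha$-smooth in mean square.
\item\label{a:space} The minimum spacing $\Delta$ is positive.
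\end{enumerate}

Positive constants $c,C$ may depend on $\alpha,\beta,\bar m,G$ and $\Delta$. They never depend on $n$, $R$ or the counts $N_j$, and they depend on $K$ and $L$ only where this is stated.

\subsection{Marginal covariance of finite rank}

Let $\cP^\alpha$ be the class of laws that satisfy \ref{a:time} and \ref{a:grid}. Let $\cP_K^\alpha$ be the subclass in which $\Xi$ has rank at most $K$. Recall $\Lambda$ and $\gamma$ from (\ref{eq:N}).

\begin{thm}\label{th:threshold}
Assume \ref{a:space}, $K\ge2$ and $\alpha\ge\beta$. Then
\[
c\min(1,\Lambda^{-\gamma})\ \le\ \cE(\cP_K^\alpha)\ \le\ CK^2\Lambda^{-\gamma/8}.
\]
Hence, for fixed $K$ and along any sequence of grids and visit counts, $\cE(\cP_K^\alpha)\to0$ if and only if $\Lambda\to\infty$.
\end{thm}

If every training subject has $m'$ visits, then $N$ is of order $n$, $n/R$ or $n/R^2$ according as $m'>m$, $m'=m$ or $m'<m$. This gives the next result.

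\begin{cor}\label{cor:balanced}
Under the assumptions of Theorem~\ref{th:threshold}, fix $K$ and let $m_i=m'$ for all $i$. Put $\nu=0$ if $m'>m$, $\nu=1$ if $m'=m$, and $\nu=2$ if $m'<m$. Then $\cE(\cP_K^\alpha)\to0$ if and only if $n/R^{\nu+1/(2\beta)}\to\infty$.
\end{cor}

The benchmark $f_P$ uses the same grid as the learner. A finer grid can make much better prediction possible, and the corollary says how many subjects are needed to realize that gain.

\subsection{The truncated model}

In practice the expansions of \citet{park} are truncated in both arguments. Let $\cP_{K,L}$ be the class of laws that satisfy \ref{a:time} and have two further properties. First, $W(t)$ lies in the span of known orthonormal curves $\phi_1,\dots,\phi_K$. Second, the covariance function of each of the $K$ score processes of $X$ has rank at most $L$. The temporal eigenfunctions, the cross-covariances and $\Gamma$ are unknown.

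\begin{thm}\label{th:rate}
Assume \ref{a:space}, $2\le K\le R$ and $L\ge2m$. With constants that also depend on $K$ and $L$,
\[
c\min(1,\Lambda^{-\gamma})\ \le\ \cE(\cP_{K,L})\ \le\ C\min(1,\Lambda^{-\gamma}).
\]
\end{thm}

For fixed $R$ this is the univariate nonparametric rate $n^{-2\beta/(2\beta+1)}$, whatever the visit counts. The three regimes separate as $R$ grows.

\subsection{Extensions}

The rank restriction and the spacing condition can each be removed, at the price of a gap between the bounds.

\begin{thm}\label{th:ext}
(i) Assume \ref{a:space}. For every $\alpha>0$,
\[
c\min(1,\Lambda^{-\gamma})\le\cE(\cP^\alpha)\le C\big(R^{2/\alpha}\Lambda^{-\gamma/6}+R^{-1/2}\big).
\]
(ii) If \ref{a:space} is replaced by $\Delta=0$, the upper bounds in Theorems~\ref{th:threshold} and~\ref{th:rate} and in part (i) still hold. For each of the three classes,
\[
\cE\ge c\min\big\{1,\ N^{-1}+(nR^{-1/(2\beta)})^{-\gamma}\big\}.
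\]
\end{thm}

By part (i), as $R\to\infty$, allowing infinite marginal rank raises the exponents in Corollary~\ref{cor:balanced} by at most $12/(\alpha\gamma)$. This amount tends to zero for very smooth curves. Part (ii) covers independent visit times. For them, the threshold in Corollary~\ref{cor:balanced} is unchanged when $m'>m$, and otherwise lies between $R^\nu$ and $R^{\nu+1/(2\beta)}$. The three regimes therefore remain distinct whenever $\beta>1/2$.

\section{Discussion}\label{sec:disc}

We have determined when the best predictor of a future curve can be learned from Gaussian data with finite marginal rank and a known, spaced design. Two visits per subject suffice to identify that predictor, but on a dense grid they can be very inefficient for learning it. The results suggest a design rule: to predict from $m$ visits, follow a fixed proportion of the training subjects for at least $m+1$ visits. By (\ref{eq:N}), this makes $N$ of order $n$. The results also support the first step of \citet{park}. Under the conditions of Theorem~\ref{th:threshold}, estimating a time-invariant basis from the pooled covariance does not move the threshold.

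Our predictor searches an exponentially large set of models. It establishes what is statistically possible and is not a practical algorithm. The bounds are worst case and their constants are not explicit, so they do not prescribe a sample size for the DTI study. We have not found the exact thresholds for $K=1$, for infinite marginal rank, or for independent visit times with $m'\le m$. Finally, the conjecture of \citet{park} concerns one fixed law and a componentwise target, and it is not addressed here.

\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:block} A positive semidefinite matrix with $k\times k$ blocks is at most $k$ times its block diagonal part.
\item\label{f:gauss} A centered Gaussian vector $x$ satisfies $\E|x|^4\le3(\E|x|^2)^2$. If $\E|x|^2\le1$, then $\E\exp(|x|^2/4)\le\sqrt2$.
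\item\label{f:kt} For $\eta\le1$, the real $\beta$-smooth functions have an $\eta$-net in supremum norm of log-cardinality at most $C\eta^{-1/\beta}$ \citep{kt}.
\item\label{f:wish} A $d\times k$ matrix $Z$ of independent standard normals satisfies $\E\|ZZ^\top-kI\|_\op\le C(\sqrt{kd}+d)$ \citep[Theorem 4.6.1]{vershynin}.
\end{enumerate}

\subsection*{Proof for Theorem \ref{th:structure}}

The random effects are built in two stages. Constants in this proof depend only on $m$.

\medskip\noindent\emph{Conditioning on auxiliary visits.} Take $M$ groups of $m$ auxiliary visits of the same subject, with new iid times and new independent errors. Consider a further observation at time $t$. Let $D_a(t)$ be its conditional covariance given group $a$, and $\bar D(t)$ its conditional covariance given all $M$ groups. These matrices depend only on the times, and $0\prec\bar D(t)\preceq D_a(t)$.

Fix $j\in\{0,\dots,m\}$, and regard the $m$ visits at the times $T_l$, $l\ne j$, as group $0$. Given $T_j$, the matrices $D_a=D_a(T_j)$, $a=0,\dots,M$, are iid. By symmetry,
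\[
\E\tr\Big\{D_0^{-1}\Big(\sum_{a=0}^MD_a^{-1}\Big)^{-1}\Big\}=\frac K{M+1}.
\]
With probability at least $1-2K/M$ this trace is at most $1/2$. In that case $D_0^{-1}\preceq\frac12\sum_{a=0}^MD_a^{-1}$, and hence
\[
D_0^{-1}\preceq\sum_{a=1}^MD_a^{-1}\preceq M\bar D(T_j)^{-1}.
\]
The matrix $D_0^{-1}$ is the $j$th diagonal block of $\Omega^{-1}$. Let $\bar{\mathbf D}$ be block diagonal with blocks $\bar D(T_j)$. A union bound over $j$ and \ref{f:block} give
\begin{equation}\label{eq:lowerOmega}
\Omega\succeq\{(m+1)M\}^{-1}\bar{\mathbf D}
\end{equation}
with probability at least $1-2(m+1)K/M$. By Fubini's theorem, we can fix the auxiliary times so that this probability bound holds over $T_0,\dots,T_m$ alone.

\medskip\noindent\emph{Truncating the standardized residual.} Let $\xi_1(t)$ be $\xi(t)$ minus its conditional mean given the auxiliary observations. The process $\bar D(t)^{-1/2}\xi_1(t)$ has covariance at most $I$ at each $t$. Its covariance operator, with respect to the distribution of the times, therefore has eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with sum at most $K$. Its Karhunen--Lo\`eve scores are independent of the auxiliary observations.

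Let $\zeta$ be an orthonormal basis for the span of the first $h$ scores and the $MmK$ auxiliary coordinates. Define $\theta$ as in the theorem. Then $\bar D^{-1/2}(\xi-\Psi\zeta)$ is the remainder of the Karhunen--Lo\`eve expansion after $h$ terms. The diagonal blocks of $\Omega-\Omega_\theta$ vanish, and its other blocks are the covariances of $\xi-\Psi\zeta$. Thus
\begin{equation}\label{eq:tail}
\E\big\|\bar{\mathbf D}^{-1/2}(\Omega-\Omega_\theta)\bar{\mathbf D}^{-1/2}\big\|_F^2=m(m+1)\sum_{l>h}\mu_l^2\le\frac{m(m+1)K^2}{h}.
\end{equation}

Put $\rho'=\|\Omega^{-1/2}\Omega_\theta\Omega^{-1/2}-I\|_\op$. By (\ref{eq:lowerOmega}) and (\ref{eq:tail}),
\[
\E\min(1,\rho'^2)\le C(K/M+M^2K^2/h).
\]
Applying \ref{f:block} to the covariance of the residuals $y_j-\Psi(t_j)\zeta$ gives $\Omega\preceq(m+1)\Omega_\theta$, so $\rho_\theta\le m$ everywhere. Also $\rho_\theta\le2\rho'$ when $\rho'\le1/2$. Hence $\rho_\theta\le2m\min(1,\rho')$. It remains to take $M=\lceil C'K/\varepsilon\rceil$ and $h=\lceil C'M^2K^2/\varepsilon\rceil$ with $C'$ large. The dimension of $\zeta$ is at most $MmK+h\le CK^4\varepsilon^{-3}$. \done

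\subsection*{Auxiliary results for the upper bounds}

Under \ref{a:time}, the score process $\xi$ in (\ref{eq:scores}) is $\beta$-smooth and $\tr\Gamma\le1$. The number of scores is at most $R$, so $\E|y_j|^2\le3$. None of the lemmas below uses \ref{a:space}.

\begin{lem}\label{lem:net}
For $\varepsilon\in(0,1]$ there is a finite set $\Theta$ of models, all satisfying $D\succeq\delta I$ and $\tr(\Psi\Psi^\top+D)\le6$, with the following properties.

(i) For every $\beta$-smooth $\xi$ and every $\Gamma$ with $\tr\Gamma\le1$, some $\theta^*\in\Theta$ has $\sup\rho_{\theta^*}\le2m+1$ and $\int_{[0,1]^{m+1}}\rho_{\theta^*}^2\le\varepsilon$. Moreover $\log|\Theta|\le C(K/\varepsilon)^{5/\gamma}R^{1/(2\beta)}$.

(ii) If only processes whose $K$ components have rank at most $L$ are considered, $\Theta$ can be chosen so that $\sup\rho_{\theta^*}^2\le\varepsilon$ and $\log|\Theta|\le C_{K,L}(R/\varepsilon)^{1/(2\beta)}$.
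\end{lem}

\noindent\emph{Proof.} Let $\theta=(\Psi,D)$ be given by Theorem~\ref{th:structure}, with uniform times and accuracy $\varepsilon/16$. Pad $\Psi$ with zero columns so that it has a fixed number $r\le CK^4\varepsilon^{-3}$ of columns. Let $\eta=c\sqrt\varepsilon$ with $c$ small. We discretize $\Psi$ and $D$ in turn.

Each entry of $\Psi$ is $\beta$-smooth. By \ref{f:kt}, we can choose $\Psi'$ with $\sup_t\|\Psi'-\Psi\|_F\le\eta\sqrt\delta$ from a fixed set of log-cardinality at most
\begin{equation}\label{eq:entPsi}
C(Kr)^{1/\gamma}(\eta^2\delta)^{-1/(2\beta)}.
\end{equation}

Next, $D(t)=\cov Z(t)+\delta I$, where $Z(t)=\xi(t)-\Psi(t)\zeta+e$ and $e\sim N(0,\Gamma)$ is independent of $(\xi,\zeta)$ and constant in $t$. Orthogonal projection preserves smoothness, so $Z/2$ is $\beta$-smooth. For a dyadic interval $E=[t,t+h]$, define
\[
Z_E=\big(h^kZ^{(k)}(t)/k!\big)_{k=0}^b,\qquad G_E=\cov Z_E+h^{2\beta}I .
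\]
Let $E'$ be a half of $E$. Taylor's formula gives $\E|Z_{E'}-MZ_E|^2\le Ch^{2\beta}$. Here $M$ is one of two fixed triangular matrices with diagonal $(2^{-k})_{k=0}^b$, tensored with the $K\times K$ identity. Both $M$ and $M^{-1}$ are bounded in terms of $\beta$. Therefore
\begin{equation}\label{eq:child}
C^{-1}MG_EM^\top\preceq G_{E'}\preceq CMG_EM^\top,\qquad I\preceq G_{[0,1]}\preceq CI .
\end{equation}

Consider the symmetric matrices $H$ with $(2C)^{-1}I\preceq H\preceq2CI$. There is a set $\mathcal N$, with $\log|\mathcal N|\le C'K^2\log(2/\eta)$, that contains for each such $H$ a matrix $H'$ with $H\preceq H'\preceq(1+\eta)H$. To obtain it, take an $\eta/(4C)$-net in operator norm and add $\eta I/(4C)$ to its elements.

We now choose matrices $G_E'$ with $G_E\preceq G_E'\preceq(1+\eta)G_E$ recursively. For $E=[0,1]$, choose $G'_E\in\mathcal N$. Given $G'_E$, put $Q=(MG_E'M^\top)^{1/2}$. By (\ref{eq:child}), $Q^{-1}G_{E'}Q^{-1}$ is one of the matrices $H$, so $G'_{E'}$ can be chosen in $Q\mathcal NQ$. Stop at the first level where $h^\beta\le\eta\sqrt\delta$. Each interval requires one choice from $\mathcal N$, so the logarithm of the number of possible outcomes is at most
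\begin{equation}\label{eq:entD}
CK^2\log(2/\eta)\,(\eta^2\delta)^{-1/(2\beta)}.
\end{equation}

On a terminal interval set $D'(t+uh)=L_uG_E'L_u^\top+\delta I$, where $L_u=(1,u,\dots,u^b)\otimes I$. We have $\E|Z(t+uh)-L_uZ_E|^2\le C\eta^2\delta$ and $D\succeq\delta I$. The triangle inequality shows that $(x^\top D'x)^{1/2}$ is within a factor $1\pm C\eta$ of $(x^\top Dx)^{1/2}$, for all $x$ and all times.

Let $\theta^*=(\Psi',D')$. For $x=(x_0,\dots,x_m)$,
\[
x^\top\Omega_\theta x=\Big|\sum_j\Psi(t_j)^\top x_j\Big|^2+\sum_jx_j^\top D(t_j)x_j\ \ge\ \delta|x|^2 .
\]
Replacing $\Psi$ by $\Psi'$ changes the square root of this form by at most $C\eta\sqrt\delta\,|x|$. Hence $\Omega_\theta$ lies between $(1\pm\sqrt\varepsilon/2)\,\Omega_{\theta^*}$ when $c$ is small. It follows that $\rho_{\theta^*}\le\sqrt\varepsilon/2+2\rho_\theta$, which gives the error bounds in (i).

Let $\Theta$ consist of the models $\theta^*$ that arise in this way. The trace bound holds because $\Omega_{\theta^*}\preceq2\Omega_\theta$ and $\Omega_\theta$ has the same diagonal blocks as $\Omega$. Adding (\ref{eq:entPsi}) and (\ref{eq:entD}) bounds $\log|\Theta|$.

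In case (ii) there is an exact model, with $r=KL$ and constant $D=\Gamma+\delta I$. Discretize $\Psi$ as before. Approximate $\Gamma$ within $\eta\delta$ in operator norm by a positive semidefinite matrix from a net. This net adds only $CK^2\log\{2/(\eta\delta)\}$ to (\ref{eq:entPsi}). \done

\begin{lem}\label{lem:select}
Let $\Theta$ be as in Lemma~\ref{lem:net} and suppose that $J\le N/4$. Put $\mathsf e(\bt)=\|(\widehat A-A)V^{1/2}\|_F$. With probability at least $1-\varepsilon^2$,
\[
\int_\cT\min\{1,\mathsf e(\bt)^2\}\,d\bt\le CK(\varepsilon+J/N).
\]
\end{lem}

\noindent\emph{Proof.} Consider a pair $(\theta^*,\theta')$. Write $\rho=\rho_{\theta^*}$ and $d_k^2=\int_\cT\|U_k\|_F^2$.

\emph{Means.} Let $E_1=S^{-1/2}(V-V_{\theta^*})S^{-1/2}$ and $E_2=(F-F_{\theta^*})S^{-1/2}$. Direct calculation gives
\begin{equation}\label{eq:mean}
\E(q_k\mid\bt)=-\tfrac12\|U_k\|_F^2+\langle U_k,E_k\rangle .
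\end{equation}
Since $S\succeq V_{\theta^*}$, we have $\|E_1\|_\op\le\rho$. If $\Omega_{00}^*$ is the first diagonal block of $\Omega_{\theta^*}$, then $\|(\Omega^*_{00})^{-1/2}E_2\|_\op\le\rho$, and so $\|E_2\|_F\le\sqrt6\rho$. By the Cauchy--Schwarz inequality, $\tau_k(\theta^*,\theta')\le-d_k^2/2+Cd_k\sqrt{K\varepsilon}$.

\emph{Variances.} For every $\theta\in\Theta$ we have $\tr(F_\theta V_\theta^{-1}F_\theta^\top)\le6$. The centering term in $q_k$ is therefore at most $C\sqrt K\|U_k\|_F$ in absolute value. Also $\cov(z\mid\bt)\preceq(2m+2)I$. The formula for the moments of a Gaussian quadratic form, together with \ref{f:gauss}, gives $\E(q_k^2\mid\bt)\le CK\|U_k\|_F^2$. Each direct estimate thus has variance at most $CKd_k^2$.

For the paired version, $S\succeq\delta I$ implies that the matrices $B_{jl}$ have Frobenius norm at most $R\|U_1\|_F$ when $k=1$, and at most $\sqrt R\|U_2\|_F$ when $k=2$. Moreover $\E|y_j|^2|y_l|^2\le27$. The paired estimates therefore have variances at most $CKR^2d_1^2$ and $CKRd_2^2$.

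In either case, the rule in Step 3 yields $n'$ independent unbiased estimates with variance at most $CKvd_k^2$, where $v\ge1$ and $n'/v\ge N/4$. In particular $J\le n'$. By Chebyshev's inequality, each block mean is within $Cd_k\sqrt{KJ/N}$ of $\tau_k$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-J/8}$.

\emph{Selection.} Let $w^2=CK(\varepsilon+J/N)$ with $C$ large. By a union bound, with probability at least $1-\varepsilon^2$,
\[
\widehat\tau_k(\theta^*,\theta')\le-d_k^2/2+wd_k\le w^2/2\qquad\text{for all }\theta'\in\Theta,\ k=1,2 .
\]
The criterion minimized by $\widehat\theta$ is then at most $w^2/2$. Take $\theta'=\widehat\theta$. Antisymmetry gives $d_k^2/2-wd_k\le\widehat\tau_k(\widehat\theta,\theta^*)\le w^2/2$, so $d_k\le3w$ for this pair.

\emph{Prediction.} Outside a subset of $\cT$ of measure at most $9d_1^2+4\varepsilon$, we have $\|U_1\|_\op\le1/3$ and $\rho\le1/2$. There $V$, $V_{\widehat\theta}$ and $S$ are within constant factors of each other in the order $\preceq$. Now
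\[
\widehat A-A=(F_{\widehat\theta}-F)V_{\widehat\theta}^{-1}+A(V-V_{\widehat\theta})V_{\widehat\theta}^{-1},\qquad\|AV^{1/2}\|_F\le1 .
\]
Hence $\mathsf e\le C(\|U_2-E_2\|_F+\|U_1-E_1\|_\op)$ outside the exceptional set. Squaring and integrating proves the lemma. \done

\medskip
For a projection $\Pi$, let $f_\Pi$ be the curve with scores $A\by$, and define
\[
u(\Pi)=\int_0^1\min\Big\{1,\ \big(R\,\E\|(I-\Pi)W(t)\|^2\big)^{1/2}\Big\}\,dt .
\]
Here $\Pi$ is held fixed in the expectation.

\begin{lem}\label{lem:proj}
Under \ref{a:time}, $\E\|f_\Pi-f_P\|^2\le Cu(\Pi)$.
\end{lem}

\noindent\emph{Proof.} Condition on $\bt$, and let $u^2=R\sum_{j=0}^m\E\|(I-\Pi)W(t_j)\|^2$. Write $f_P=A_P\mathbf Y$, where $\mathbf Y$ stacks the $m$ observed curves. Since $\E\|f_P\|^2\le1$ and $\cov\mathbf Y\succeq\delta I$, we have $\|A_P\|_\op^2\le R$. Let $r^2\le1$ be the mean squared error of $f_P$.

Form $\mathbf Y'$ from the curves $\Pi Y_j+(I-\Pi)\epsilon_{2,j}$. Then $A_P\mathbf Y'$ has root mean squared error at most $r+u$. The terms $(I-\Pi)\epsilon_{2,j}$ are independent of $(X,\Pi\mathbf Y)$, so $f'=\E\{X(t_0)\mid\Pi\mathbf Y\}$ does at least as well. Thus $\E\|f'-f_P\|^2\le2u+u^2$.

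Next, $f_\Pi=\Pi f'$ and $\E\|(I-\Pi)f'\|^2\le u^2/R$. Together with the trivial bound $4$, this gives $\E\|f_\Pi-f_P\|^2\le C\min(1,u)$. Integrate over $\bt$, whose density is bounded. \done

\medskip
Under \ref{a:grid}, piecewise Taylor approximation gives
\begin{equation}\label{eq:taylor}
\sup_t\E\|(I-\Pi_0)W(t)\|^2\le Cp^{-2\alpha}.
\end{equation}

\begin{lem}\label{lem:pca}
Let $P\in\cP_K^\alpha$, and suppose that the rank $d$ of $\Pi_0$ is at most $n_0$. The projection from Step 1 satisfies $\E u(\Pi)\le C\{\sqrt R\,p^{-\alpha}+K(d/n_0)^{1/4}\}$.
\end{lem}

\noindent\emph{Proof.} By (\ref{eq:taylor}) we may assume $K<d$ and work in orthonormal coordinates on the range of $\Pi_0$. The data matrix is $\mathsf Y=\mathsf W+\sqrt\delta\,\mathsf Z$, of size $d\times n_0$. The columns of $\mathsf W$ are iid and lie in a fixed space of dimension at most $K$. The entries of $\mathsf Z$ are standard normal and independent of $\mathsf W$.

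Let $Q$ be a projection of rank $K$, determined by $\mathsf W$, with $\mathsf WQ=\mathsf W$. Then
\[
\mathsf Y\mathsf Y^\top=\mathsf YQ\mathsf Y^\top+\delta(n_0-K)I+\delta H,\qquad \E\|H\|_\op\le C\sqrt{n_0d},
\]
by \ref{f:wish}. The first term has rank at most $K$. Among projections of rank $K$, $\Pi$ maximizes $\tr(\Pi\mathsf Y\mathsf Y^\top)$. Comparing it with one whose range contains that of $\mathsf YQ$ gives $\|(I-\Pi)\mathsf YQ\|_F^2\le2K\delta\|H\|_\op$. Since $\mathsf W=\mathsf YQ-\sqrt\delta\,\mathsf ZQ$ and $\E\|\mathsf ZQ\|_F^2=dK$, we obtain
\[
\E\|(I-\Pi)\mathsf W\|_F^2\le CK\delta\sqrt{n_0d}.
\]

Let $x$ be an independent copy of a column of $\mathsf W$. Its leverage is $h=x^\top(\mathsf W\mathsf W^\top+xx^\top)^+x$, where $+$ denotes the pseudoinverse. The $n_0+1$ leverages are exchangeable and sum to at most $K$, so $\E h\le K/n_0$. If $h\le1/2$, then $x=\mathsf Wv$ for some $v$ with $|v|^2=h/(1-h)\le2h$. The Markov and Cauchy--Schwarz inequalities give
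\[
\E\min\{1,\sqrt R\,|(I-\Pi)x|\}\le\frac{2K}{n_0}+\Big(\frac{2K}{n_0}\cdot CK\sqrt{n_0d}\Big)^{1/2}\le CK(d/n_0)^{1/4}.
\]

Given $\Pi$ and its visit time, $x'=\sqrt R(I-\Pi)x$ is centered Gaussian. For such a vector, \ref{f:gauss} and the Paley--Zygmund inequality give $\min\{1,(\E|x'|^2)^{1/2}\}\le C\,\E\min(1,|x'|)$. The density of the visit time is bounded below, and the lemma follows. \done

\subsection*{Proof for the upper bounds in Theorems \ref{th:threshold}--\ref{th:ext}}

The predictor $\widehat f=0$ has excess risk at most one. We may therefore assume that $\Lambda$ exceeds any fixed constant.

Condition on $\Pi$, which is independent of the data used after Step 1, and let $K$ denote its rank. Projection onto the ball of radius $B$ is a contraction. By \ref{f:gauss}, it changes $A\by$ by at most $C\varepsilon$ in mean square. Given $\bt$ and $\widehat A$, we thus have
\begin{equation}\label{eq:clip}
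\E\|\widehat f-f_\Pi\|^2\le2\min\{4B^2,\mathsf e(\bt)^2\}+C\varepsilon .
\end{equation}

Use Lemma~\ref{lem:net}(i) with $\varepsilon=K\Lambda^{-\gamma/(5+\gamma)}$. If this number exceeds one, so does $K^2\Lambda^{-\gamma/6}$, and the zero predictor proves the bounds in Theorems~\ref{th:threshold} and~\ref{th:ext}(i). Otherwise $J/N\le C\Lambda^{-\gamma/(5+\gamma)}\le1/4$. Lemma~\ref{lem:select}, (\ref{eq:clip}) and Lemma~\ref{lem:proj} then give
\begin{equation}\label{eq:general}
\E\|\widehat f-f_P\|^2\le CK^2\Lambda^{-\gamma/(5+\gamma)}\log\Lambda+C\,\E u(\Pi)\le CK^2\Lambda^{-\gamma/6}+C\,\E u(\Pi),
\end{equation}
where the last step uses $\gamma<1$.

\medskip\noindent\emph{The class $\cP_K^\alpha$.} Take $p=\lceil R^{1/(2\beta)}\Lambda^{1/2}\rceil$. Since $\alpha\ge\beta$, we have $\sqrt R\,p^{-\alpha}\le\Lambda^{-\beta/2}$. Since $N\le2n$, we have $d/n_0\le C\Lambda^{-1/2}\le1$. Lemma~\ref{lem:pca} gives $\E u(\Pi)\le C(\Lambda^{-\beta/2}+K\Lambda^{-1/8})$. So (\ref{eq:general}) is at most $CK^2\Lambda^{-\gamma/8}$.

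\medskip\noindent\emph{The class $\cP^\alpha$.} Take $\Pi=\Pi_0$ with $p=\lceil R^{1/\alpha}\rceil$. Then $K\le CR^{1/\alpha}$, and $u(\Pi)\le CR^{-1/2}$ by (\ref{eq:taylor}). Apply (\ref{eq:general}).

\medskip\noindent\emph{The class $\cP_{K,L}$.} Constants may now depend on $K$ and $L$. With the known basis, $f_\Pi=f_P$. Use Lemma~\ref{lem:net}(ii) with $\varepsilon=\Lambda^{-\gamma}$. Then $J/N\le C\varepsilon^{-1/(2\beta)}/\Lambda=C\varepsilon$. By Lemma~\ref{lem:select}, $\int_\cT\min(1,\mathsf e^2)\le C\varepsilon$ with probability at least $1-\varepsilon^2$. It remains to avoid the factor $B^2$ in (\ref{eq:clip}).

Let $\Theta_0$ be the set from Lemma~\ref{lem:net}(ii) at accuracy $1/256$, and let $\vartheta^*\in\Theta_0$ satisfy $\sup\rho_{\vartheta^*}\le1/16$. For a pair in $\Theta_0$, obtain $U_0$ from $U_1$ by setting to zero all eigenvalues of modulus less than $1/4$. Put $q_0=z^\top U_0z-\frac12\tr U_0$. Run Step 3 on $\Theta_0$ with the single statistic $q_0$, estimated in the same way as $q_1$, and call the result $\widehat\vartheta$. The number of blocks $J_0$ is the smallest odd integer at least $8\log(2|\Theta_0|/\varepsilon^2)$. Thus $w_0^2=CJ_0/N$ is at most $C\Lambda^{-1}\log\Lambda$.

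The trace norm of $U_0$ is at most $4\|U_0\|_F^2$. As in (\ref{eq:mean}), every pair $(\vartheta^*,\vartheta')$ therefore satisfies
\[
\E(q_0\mid\bt)=-\tfrac12\|U_0\|_F^2+\langle U_0,E_1\rangle\le-\tfrac14\|U_0\|_F^2 .
\]
Let $d_0^2=\int_\cT\|U_0\|_F^2$. The variance bounds in Lemma~\ref{lem:select} apply to $q_0$ as they do to $q_1$. With probability at least $1-\varepsilon^2$, we get $\widehat\tau_0(\vartheta^*,\vartheta')\le-d_0^2/4+w_0d_0\le w_0^2$ for all $\vartheta'$. The selection argument then gives $d_0\le5w_0$ for the pair $(\vartheta^*,\widehat\vartheta)$. So $U_0=0$ outside a set $\mathcal B$ of measure at most $400w_0^2$. Outside $\mathcal B$ we have $V/2\preceq V_{\widehat\vartheta}\preceq2V$.

Before Step 4, rescale $\widehat A$ if necessary so that $\|\widehat AV_{\widehat\vartheta}^{1/2}\|_F\le2$. This is the projection onto a ball in a Euclidean norm, and outside $\mathcal B$ the ball contains $A$. There the error of the rescaled matrix is at most $\min(2\mathsf e,4)$. Applying (\ref{eq:clip}) to the rescaled matrix, and including the two failure events, gives
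\[
\E\|\widehat f-f_P\|^2\le C(\varepsilon+B^2w_0^2+B^2\varepsilon^2)\le C\Lambda^{-\gamma}.
\]
No step used $\Delta>0$, so the upper bounds in Theorem~\ref{th:ext}(ii) are also proved. \done

\subsection*{Proof for the lower bounds in Theorems \ref{th:threshold}--\ref{th:ext}}

\noindent\emph{Construction.} We take $\epsilon_1=0$ and two orthonormal curves $\phi_1,\phi_2$. For $\cP_{K,L}$ they are the first two known basis curves. For the other classes they are the constant one and the standardized linear function, whose coefficients are bounded uniformly in $R$. All other coordinates of the data are pure noise. Define three zones and three inner intervals:
\begin{gather*}
\cZ_1=[0,0.25],\qquad \cZ_2=[0.35,0.65],\qquad \cZ_0=[0.75,1],\\
I_1=[0.1,0.2],\qquad I_2=[0.4,0.6],\qquad I_0=[0.8,0.9].
\end{gather*}
Let $\chi$ be an infinitely differentiable function with values in $[0,1]$, equal to one on the inner intervals and supported in the interiors of the zones.

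Let $\kappa\in(0,1)$ be at most a small constant, and let $\ell=\lceil(\kappa^2\delta)^{-1/(2\beta)}\rceil$. Divide $I_1$ into $\ell$ equal cells. Let $\varphi_l$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cell $l$ and equal to one on its middle third. For $\omega\in\{-1,1\}^\ell$, put $h_\omega=\kappa\sum_l\omega_l\varphi_l$.

Let $\pi$ be a polynomial of degree at most $2m-3$ with $2m-2$ independent standard normal coefficients; $\pi=0$ if $m=1$. Let $\zeta,\zeta'$ be two more independent standard normals. The scores of $X(t)$ are $a\chi(t)\xi^\circ(t)$, where $\xi^\circ$ vanishes outside the zones and
\[
\xi^\circ(t)=\begin{cases}
\big(\pi(t)+\sqrt\delta\,H_\omega(t),\ 0\big),&t\in\cZ_1,\\
\big(\pi(t),\ \pi(-t)\big),&t\in\cZ_2,\\
(\zeta,\ 0),&t\in\cZ_0.
\end{cases}
\]
We use two families:
\[
\text{(a)}\quad H_\omega=h_\omega\zeta,\qquad\qquad\text{(b)}\quad H_\omega=\zeta+(1+h_\omega)\zeta'.
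\]
Choose family (a) if $N=N_{m+1}+n\delta$, and family (b) otherwise. We have $\sqrt\delta\,\kappa\ell^\beta\le2^\beta$, and at most $2m$ random variables are involved. For a small constant $a>0$, all these laws therefore belong to the class under study.

\medskip\noindent\emph{Information in one subject.} Assume first that $\Delta>0$. Let $\omega$ and $\omega'$ differ only in coordinate $l$. Data from the model can be simulated from data with scores $a\xi^\circ(t)$: multiply by $\chi(t)$ and add independent noise of variance $\delta\{1-\chi(t)^2\}$. It thus suffices to bound the Kullback--Leibler divergence with $\chi$ removed.

Condition on the visit times of one subject. The two laws agree unless a visit falls in cell $l$, which has probability at most $C/\ell$. Suppose that this happens. The two covariance matrices are
\[
\Sigma=\Sigma_0+vv^\top,\qquad\Sigma'=\Sigma_0+(v+e)(v+e)^\top,\qquad\Sigma_0\succeq\delta I .
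\]
Here $v$ is the vector of coefficients of $\zeta$ in family (a), and of $\zeta'$ in family (b). The vector $e$ is supported on the first coordinates of the visits in $\cZ_1$, and $|e|\le C\kappa\sqrt\delta$. With $|x|_*^2=x^\top\Sigma^{-1}x$,
\[
\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le2|v|_*|e|_*+|e|_*^2 .
\]
We always have $|v|_*\le1$ and $|e|_*\le C\kappa$, so this norm is at most $1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\big(2|v|_*|e|_*+|e|_*^2\big)^2\le C\kappa^2 .
\end{equation}

For subjects with few visits the bound improves. Suppose that $k\ge1$ visits lie in $\cZ_1$ and $j$ lie in $\cZ_2$, with $k+j\le m$ and $j\le m-2$. Then $\pi$ is evaluated at $k+2j\le2m-2$ points, which are at least $\Delta$ apart. Let $\mathsf L$ map the coefficients of $\pi$ to its contribution to the data vector, so that $\Sigma\succeq\mathsf L\mathsf L^\top$. Let $x$ be supported on the first coordinates of the visits in $\cZ_1$. Lagrange interpolation gives $x=\mathsf Lx'$ with $|x'|\le C|x|$. Hence
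\begin{equation}\label{eq:mask}
|x|_*\le C|x| .
\end{equation}

In family (a), consider a subject with at most $m$ visits. If $j\le m-2$, then (\ref{eq:mask}) gives $|e|_*\le C\kappa\sqrt\delta$, so $\mathrm{KL}\le C\kappa^2\delta$. Otherwise $j=m-1$, $k=1$, and there is no visit in $\cZ_0$. Then $v+e=-v$ and $\mathrm{KL}=0$.

In family (b), a subject with at most $m-1$ visits has $j\le m-2$. Now (\ref{eq:mask}) applies to both $e$ and $v$, and $|v|\le C\sqrt\delta$. So $\mathrm{KL}\le C\kappa^2\delta^2$.

Summing over subjects, the divergence between the two laws of the training data is at most
\begin{equation}\label{eq:total}
C\kappa^2N/\ell\le C\kappa^{2/\gamma}\Lambda .
\end{equation}
Take $\kappa^2=c\min(1,\Lambda^{-\gamma})$ with $c$ small. By Pinsker's inequality, the total variation distance is then at most $1/2$.

\medskip\noindent\emph{Separation of the predictors.} Let $\mathcal A_l$ be the following event for the new subject: $T_0\in I_0$, $T_1$ lies in the middle third of cell $l$, and $T_2,\dots,T_m$ lie in $I_2$ at least $1/(10\bar m)$ apart. These events are disjoint, and each has probability at least $c/\ell$.

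Fix times in $\mathcal A_l$. Let $y_{11}$ be the first score at $T_1$, and let $\mathcal R$ collect all the other observed coordinates. The law of $\mathcal R$ does not depend on $\omega$, and $\mathcal R$ is independent of $(\zeta,\zeta')$. It contains the values of $a\pi$ at $2m-2$ separated points, with noise of variance $\delta$. By interpolation, $\operatorname{var}\{a\pi(T_1)\mid\mathcal R\}\le C\delta$. Therefore
\[
x=\delta^{-1/2}\big[y_{11}-\E\{a\pi(T_1)\mid\mathcal R\}\big]=aH_\omega(T_1)+x',\qquad x'\sim N(0,\sigma^2),\quad1\le\sigma^2\le C,
\]
with $x'$ independent of $(\mathcal R,\zeta,\zeta')$. The change of variables from the data to $(x,\mathcal R)$ does not depend on $\omega$. The first score of $f_P$ is $\lambda(\omega_l\kappa)\,x$, where
\[
\text{(a)}\quad\lambda(h)=\frac{a^2h}{a^2h^2+\sigma^2},\qquad\qquad\text{(b)}\quad\lambda(h)=\frac{a^2}{a^2+a^2(1+h)^2+\sigma^2}.
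\]
In both families $|\lambda(\kappa)-\lambda(-\kappa)|\ge c\kappa$.

Define a measure $\mu_l$ as follows. Restrict the law of the times to $\mathcal A_l$, give $\mathcal R$ its conditional law, and take $x$ uniform on $[1,2]$. This measure does not depend on $\omega$. The variance of $x$ lies in $[1,C]$, so under every $\omega$ the law of the new subject's data dominates $c\sum_l\mu_l$. If $\widehat f_1$ is the first score of a predictor, then
\[
\E\|\widehat f-f_P\|^2\ge c\sum_{l=1}^\ell\E_\omega\int\{\widehat f_1-\lambda(\omega_l\kappa)x\}^2\,d\mu_l ,
\]
where $\E_\omega$ is taken over the training data and any randomization.

For any $\widehat f_1$, the $l$th integrals for $\omega_l=1$ and $\omega_l=-1$ sum to at least $c\kappa^2/\ell$. Neighboring laws are within $1/2$ in total variation, so the two expectations sum to at least half of this amount. Averaging over $\omega$ and summing over $l$, as in Assouad's lemma, gives $\cE\ge c\kappa^2$. This proves the lower bounds under \ref{a:space}.

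\medskip\noindent\emph{The case $\Delta=0$.} Positive spacing was used only for (\ref{eq:mask}). Using (\ref{eq:kl}) for all subjects gives (\ref{eq:total}) with $n$ in place of $N$. Hence $\cE\ge c\min\{1,(nR^{-1/(2\beta)})^{-\gamma}\}$.

For the other term, take a single sign $\omega$, let $h_\omega\equiv\kappa\omega$ on $\cZ_1$, and require only $T_1\in I_1$ in the event $\mathcal A_1$. Now (\ref{eq:mask}) is needed only for vectors that are constant over the visits in $\cZ_1$. Fix a smooth function equal to one on $\cZ_1$ and to zero on $\cZ_2\cup(-\cZ_2)$. Its divided differences are bounded by its derivatives. By Newton's formula, its interpolating polynomial at any $2m-2$ or fewer distinct nodes in $[-1,1]$ has bounded coefficients. So (\ref{eq:mask}) holds for these vectors without any spacing.

The total divergence is then at most $C\kappa^2N$. The separation argument applies with $\ell=1$, and the choice $\kappa^2=c\min(1,N^{-1})$ gives $\cE\ge c\min(1,N^{-1})$. The two bounds together prove Theorem~\ref{th:ext}(ii). \done

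\end{document}
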